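# Exact Uniform Error Constants for Multivariate Regression Splines

Claude

*Autonomous unpublished manuscript*

Let $\mu^*$ be the best approximation to a regression function by a hierarchical sum of functions of at most $d$ variables, with components of smoothness $p$. Stone (1991) showed that least squares splines estimate $\mu^*$ and its components at the optimal $L_2$ rate, and he conjectured the corresponding $L_\infty$ rate. We go from rates to constants. For every hierarchical model and every $p>0$, with dependent covariates and without assuming that the model is correct, we find the limit of the normalized $L_\infty$ error of his estimate. We also find the exact asymptotic minimax $L_\infty$ risk and show that it is attained by locally averaging the same estimate. Both constants are maxima over the faces of the cube and over a polytope that records how the interactions overlap.

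*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* ANOVA decomposition, exact minimax constant, optimal recovery, random energy model, supremum norm.

## 1. Introduction

Suppose a response $Y$ is regressed on $\mathbf X=(X_1,\dots,X_M)$ by means of an unsaturated ANOVA model, such as

$$\mu^*(x)=\mu^*_0+\sum_j\mu^*_j(x_j)+\sum_{j<k}\mu^*_{jk}(x_j,x_k).\tag{1}$$

Stone (1991, 1994) fitted such models with tensor product splines. He proved that the $L_2$ errors of the fit and of its components have order $n^{-p/(2p+d)}$, where $d$ is the largest number of variables in a component. To read a plot of the fit, however, one needs to know its largest error, and an order of magnitude does not tell how that error depends on the model.

Exact constants for the largest error go back to Korostelev (1993) and Donoho (1994), who treated one covariate. Interactions raise a new difficulty. In an additive model each coordinate can be moved to the point where its own component is worst. In (1) the components share coordinates, so in general they cannot all be at their worst together. The boundary also matters. A face of the cube offers fewer locations for a large error, but the variance there is greater.

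We show that these two effects determine the answer. Theorem 1 gives the constant for the least squares estimate. Theorems 2 and 3 give matching upper and lower bounds for the best constant among all estimates.

## 2. Statement of results

Let $\mathbf X$ take values in $\mathcal X=[0,1]^M$. For $s\subset\{1,\dots,M\}$, write $x_s=(x_l)_{l\in s}$. Let $\mathcal S$ be a collection of such sets that is closed under taking subsets, and let $d=\max_{s\in\mathcal S}\#(s)\ge1$. Fix an integer $m\ge0$ and numbers $0<\beta\le1$ and $\gamma$, with

$$p=m+\beta,\qquad \rho=\frac p{2p+d},\qquad \gamma>2+\frac dp .$$

**CONDITION 1.** The density $f$ of $\mathbf X$ satisfies $M_1^{-1}\le f\le M_2$.

Let $f_s$ be the density of $\mathbf X_s$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f)$, and $\|\cdot\|_2$ refers to Lebesgue measure. Let $\mathcal H_s$ consist of the square integrable functions of $x_s$, and let $\mathcal H_s^0$ be its subspace orthogonal to all $\mathcal H_r$ with $r\subsetneq s$. The projection of the regression function onto $\sum_{s\in\mathcal S}\mathcal H_s$ is uniquely of the form $\mu^*=\sum_s\mu_s^*$ with $\mu_s^*\in\mathcal H_s^0$ [Stone (1991), Lemma 1]. Put $e=Y-\mu^*(\mathbf X)$. We do not assume that $E(e\mid\mathbf X)=0$.

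Divide $[0,1]$ into $K$ equal intervals, and consider splines of degree $m$ with $q<m$ continuous derivatives ($q=-1$ allows jumps). Let $\mathcal G_s$ be the tensor product of this space over the coordinates in $s$, and put $\mathcal G=\sum_{s\in\mathcal S}\mathcal G_s$. Given a random sample $(\mathbf X_i,Y_i)$, $1\le i\le n$, let $\mathcal G_s^0$ be the subspace of $\mathcal G_s$ that is empirically orthogonal to all $\mathcal G_r$ with $r\subsetneq s$. If no nonzero member of $\mathcal G$ vanishes at every $\mathbf X_i$, the least squares fit in $\mathcal G$ is uniquely of the form $\hat\mu=\sum_s\hat\mu_s$ with $\hat\mu_s\in\mathcal G_s^0$ [Stone (1991), Lemma 2]. Otherwise set these estimates to zero.

**CONDITION 2.** For some $\delta>0$ and all large $n$, $\;n^\delta\le K^d\le n^{1-2/\gamma-\delta}$.

For every $p>0$, this permits both $K\asymp n^{1/(2p+d)}$ and $K\asymp(n/\log n)^{1/(2p+d)}$.

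**CONDITION 3.** $E(e^2\mid\mathbf X)\le\sigma^2$ and $E(|e|^\gamma\mid\mathbf X)\le M_3$.

Let $[h]$ be the least $B$ such that $|D^\alpha h(x)-D^\alpha h(y)|\le B|x-y|^\beta$ on the domain of $h$, for all partial derivatives of order $m$.

**CONDITION 4.** $[\mu_s^*]\le L_s$ and $\|\mu_s^*\|_\infty\le M_4$ for $s\in\mathcal S$.

The constants in these conditions are positive and finite.

To treat the whole function and its components together, fix any $\mathcal U\subset\mathcal S$ and put

$$\mu^*_{\mathcal U}=\sum_{s\in\mathcal U}\mu_s^*,\qquad \hat\mu_{\mathcal U}=\sum_{s\in\mathcal U}\hat\mu_s,\qquad \mathcal U_d=\{s\in\mathcal U:\#(s)=d\}.$$

For $F\subset\{1,\dots,M\}$, let $\mathcal X_F=\{x\in\mathcal X:x_l\in\{0,1\}\text{ for }l\notin F\}$. This is the union of the faces whose free coordinates are $F$. Define the polytope

$$\mathcal T_F=\Big\{t\in[0,\infty)^{\mathcal U_d}:\ \sum_{s\subset A}t_s\le\#(A\cap F)\ \text{ for all }A\subset\{1,\dots,M\}\Big\}.$$

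The spline space enters through two numbers. For an interval $I$ with integer endpoints, let $\kappa(u;I)$ be the supremum of $g^2(u)/\int_Ig^2$ over nonzero splines on $I$ of the above type with integer knots. Enlarging $I$ cannot increase it. Hence the following limits exist and are monotone, the suprema being over noninteger $u$:

$$\kappa_0=\lim_{R\to\infty}\sup_{0<u<1}\kappa(u;[-R,R]),\qquad \kappa_1=\lim_{R\to\infty}\sup_{0<u<R}\kappa(u;[0,R]).$$

Put $v_s(x_s)=E(e^2\mid\mathbf X_s=x_s)/f_s(x_s)$ and

$$\Gamma_{\mathcal U}=\max_F\ \max_{x\in\mathcal X_F}\ \max_{t\in\mathcal T_F}\ \sum_{s\in\mathcal U_d}\Big(t_s\,v_s(x_s)\,\kappa_0^{\#(s\cap F)}\kappa_1^{\#(s\setminus F)}\Big)^{1/2}.$$

**THEOREM 1.** *Let $f_s$ and $v_s$ be continuous and positive for $s\in\mathcal U_d$. Under Conditions 1–4,*

$$\|\hat\mu_{\mathcal U}-\mu^*_{\mathcal U}\|_\infty=\big(\Gamma_{\mathcal U}+o_P(1)\big)\sqrt{\frac{2K^d\log K}{n}}+O_P(K^{-p}).$$

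With the number of knots used by Stone, the last term is negligible.

**COROLLARY 1.** *If in addition $K\asymp n^{1/(2p+d)}$, then*

$$\sqrt{\frac n{2K^d\log K}}\ \|\hat\mu_{\mathcal U}-\mu^*_{\mathcal U}\|_\infty\to\Gamma_{\mathcal U}\quad\text{in probability}.$$

For example, let $q=-1$. The Legendre basis gives $\kappa_0=\kappa_1=(m+1)^2$. Suppose that $f=1$, that $E(e^2\mid\mathbf X)=\sigma^2$, and that $\mathcal S$ contains all sets of size $d$. Each top component then has constant $\sigma(m+1)^d\sqrt d$. For the whole function, the choice $t_s=M/\binom Md$ is feasible and, by the Schwarz inequality, optimal. Thus $\Gamma_{\mathcal S}=\sigma(m+1)^d\{M\binom Md\}^{1/2}$.

We turn to arbitrary estimates. Let $\mathcal P(f)$ be the set of distributions of $(\mathbf X,Y)$ with design density $f$ that satisfy Conditions 3 and 4. For $0\le j\le d$, put

$$a_j=\sup\{\psi(0):\ \psi\text{ is defined on }[0,\infty)^j\times\mathbb R^{d-j},\ [\psi]\le1,\ \|\psi\|_2\le1\},$$

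and let

$$\Lambda_{\mathcal U}=\max_F\ \max_{x\in\mathcal X_F}\ \max_{t\in\mathcal T_F}\ \sum_{s\in\mathcal U_d}a_{\#(s\setminus F)}\,L_s^{1-2\rho}\left(\frac{2\sigma^2t_s}{(2p+d)f_s(x_s)}\right)^{\rho}.$$

**THEOREM 2.** *Assume Condition 1, let $f_s$ be continuous for $s\in\mathcal U_d$, and take $K\asymp n^{1/(2p+d)}$. For each $\varepsilon>0$, the estimate $\tilde\mu$ in (11) below, which is formed from local averages of the $\hat\mu_s$ without knowledge of $f$, satisfies*

$$\sup_{\mathcal P(f)}\Pr\Big(\|\tilde\mu-\mu^*_{\mathcal U}\|_\infty>(\Lambda_{\mathcal U}+\varepsilon)(n^{-1}\log n)^\rho\Big)\to0.$$

**THEOREM 3.** *Assume Condition 1, let $[f_s]<\infty$ for $s\in\mathcal U_d$, and let $M_3$ be at least the $\gamma$th absolute moment of $N(0,\sigma^2)$. For each $\varepsilon>0$,*

$$\inf_{\tilde\mu}\sup_{\mathcal P(f)}\Pr\Big(\|\tilde\mu-\mu^*_{\mathcal U}\|_\infty>(\Lambda_{\mathcal U}-\varepsilon)(n^{-1}\log n)^\rho\Big)\to1,$$

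*where the infimum is over all estimates, including those that use $f$.*

**COROLLARY 2.** *In the setting of Theorem 3, for every bounded, continuous, nondecreasing $\ell$,*

$$\lim_n\ \inf_{\tilde\mu}\ \sup_{\mathcal P(f)}E\,\ell\big((n/\log n)^\rho\|\tilde\mu-\mu^*_{\mathcal U}\|_\infty\big)=\ell(\Lambda_{\mathcal U}).$$

When $p\le1$, the extremal function for $a_j$ is $(a_j-|u|^p)_+$. Therefore

$$a_j=\left(\frac{2^j(p+d)(2p+d)}{2p^2V_d}\right)^\rho,$$

where $V_d$ is the volume of the unit ball. Take $f=1$ and $L_s=L$, and write $\Lambda^0=L^{1-2\rho}\{\sigma^2(p+d)/(p^2V_d)\}^\rho$. One top component has constant $2^{(d-1)\rho}\Lambda^0$. For $d=1$ this is Korostelev's constant, while for $d\ge3$ it exceeds the interior value $d^\rho\Lambda^0$. For the model (1),

$$\Lambda_{\mathcal S}=\Lambda^0\max_{1\le k\le M}k^\rho\Big\{\binom k2+2^{\rho/(1-\rho)}k(M-k)\Big\}^{1-\rho}.$$

To see this, apply Hölder's inequality under the single constraint $\sum t_s\le k=\#(F)$; the maximizer satisfies the other constraints. This constant grows like $M^{2-\rho}$, whereas the sum of the constants of the components grows like $M^2$.

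The expansion behind these theorems, Lemma 3, needs no continuity of $f$. It also returns Stone's $L_2$ rate and gives the pointwise and uniform rates that he conjectured. Condition 3 asks for more moments than his $L_2$ theory does. The estimate in Theorem 2 uses $p,L_s,\sigma,M_1$ and $M_2$. Since its averaging weights depend on all coordinates of $x$, it need not itself have ANOVA form.

Huang (1998) extended the $L_2$ theory to general approximating spaces. For saturated models, uniform bounds for spline least squares are due to Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015), and Chen and Christensen (2015). Peng (2026) obtains uniform rates for other least squares methods. Cho and Liu (2026) give componentwise expansions for smoothing spline ANOVA with independent uniform covariates and mixed Sobolev smoothness. These papers do not address the constant in the uniform error.

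Exact minimax constants for a random univariate design were studied by Bertin (2004a) and Gaïffas (2007). The closest work is that of Bertin (2004b, 2004c), who treated anisotropic Hölder classes and an additive class in Gaussian white noise. Horowitz, Klemelä and Mammen (2006) transferred univariate optimality results to a single additive component. To our knowledge, exact uniform constants have not previously been found for models with overlapping interactions.

## 3. Proofs

Several ideas below are borrowed. The polytope and the second moment argument in Lemma 4 come from the nonhierarchical random energy model of Bolthausen and Kistler (2006), in which the variables are independent and Gaussian. Lemma 5(a) is a form of the optimal recovery duality of Donoho (1994), and the prior with random signs extends that of Korostelev (1993). Exponential localization of spline projections goes back to Douglas, Dupont and Wahlbin (1975) and de Boor (1976). Matrix concentration and truncation are used as in Chen and Christensen (2015). For division by $f_s$ as a way of producing members of $\mathcal H_s^0$, see Hooker (2007) and Ferrere, Bousquet, Gamboa and Loubes (2026).

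The letters $C$ and $c$ denote positive constants, independent of $n$, that may change from line to line. "With high probability" means with probability tending to one. Conditions 1–4 are in force in Lemmas 1–4, and the bounds there are uniform over $\mathcal P(f)$. Write $\mathcal S_d=\{s\in\mathcal S:\#(s)=d\}$.

A *cell* is a product of knot intervals. The tensor product B-splines $B_{sj}$ spanning $\mathcal G_s$ are nonnegative, sum to one, have supports of diameter at most $C/K$, and are locally linearly independent [de Boor (1978)]. Let $g=\sum_jb_jB_{sj}$, and let $I$ be a cell of $[0,1]^s$. Equivalence of norms on polynomials gives

$$\sup_I|g|+K^{-1}\sup_I|\nabla g|+\max_{j:\,B_{sj}\not\equiv0\text{ on }I}|b_j|\le CK^{\#(s)}\int_I|g|\le C\Big(K^{\#(s)}\int_Ig^2\Big)^{1/2}.\tag{2}$$

Let $J_r$ denote Lebesgue integration over the coordinates in $r$, and put $\Pi_s=J_{s^c}\prod_{l\in s}(1-J_{\{l\}})$. These operators are bounded in $L_1$, $L_2$ and $L_\infty$. Each $g\in\mathcal G$ equals $\sum_{s\in\mathcal S}\Pi_sg$, and $\Pi_sg\in\mathcal G_s$. Hence

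$$\|g\|_\infty\le CK^{d/2}\|g\|,\qquad g\in\mathcal G.\tag{3}$$

Let $P$ be the $L_2(f)$ projection onto $\mathcal G$, and let $k$ be its kernel, so that $Pu(x)=\langle k(x,\cdot),u\rangle$. By (3), both $|k(x,y)|$ and $\|k(x,\cdot)\|^2$ are at most $CK^d$. For data $u=(u_i)$, or for a function evaluated at the $\mathbf X_i$, put

$$P_nu=n^{-1}\sum_ik(\cdot,\mathbf X_i)u_i,$$

and let $Qu$ be the least squares fit in $\mathcal G$.

A *submodel* is a nonempty subcollection of $\mathcal S$ closed under taking subsets. The preceding facts and Lemmas 1 and 2 hold for every submodel, with the same proofs. For the space $\mathcal G_s$ we write $P_s$ and $k_s$.

**LEMMA 1.** *We have $\|Pu\|_\infty\le C\|u\|_\infty$, or equivalently $\sup_xE|k(x,\mathbf X)|\le C$. Moreover,*

$$|k_s(x,y)|\le CK^d\exp(-cK|x_s-y_s|),\qquad s\in\mathcal S_d.\tag{4}$$

**PROOF.** By (2), the matrix $(K^d\langle B_{sj},B_{sj'}\rangle)$ has its eigenvalues in $[c,C]$. Its entries vanish when $|j-j'|>C$. A Neumann series therefore shows that the entries of its inverse decay geometrically in $|j-j'|$, which gives (4).

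Now let $\|u\|_\infty\le1$ and $g=Pu$. For $r\in\mathcal S$ and $z\in\mathcal X$, put

$$w(x)=\exp\Big(-\lambda K\sum_{l\in r}|x_l-z_l|\Big),\qquad G_r=\sup_zK^{\#(r)/2}\|wg\|,$$

where $0<\lambda\le1$ will be fixed shortly. Clearly $G_\emptyset\le1$. We prove that $G_r\le C$ by induction on $\#(r)$.

The function $g'=\prod_{l\in r}(1-J_{\{l\}})g$ belongs to $\sum_{s\supset r}\mathcal G_s$. Thus $g'=\sum_jB_{rj}c_j$ with $c_j\in\sum_{s\supset r}\mathcal G_{s\setminus r}$, and every $B_{rj}c_j$ lies in $\mathcal G$. Let $w_j$ be a value of $w$ on the support of $B_{rj}$, and put $v=\sum_jw_j^2B_{rj}c_j\in\mathcal G$. On that support, $|w_j^2/w-w|\le C\lambda w$. Apply (2) in $x_r$ on each cell, and integrate over the remaining coordinates. This gives

$$\|v/w-wg'\|\le C\lambda\|wg'\|,$$

with $C$ independent of $\lambda$. Fix $\lambda$ so that $C\lambda\le1/2$ for all $r$. Since $\langle g,v\rangle=\langle u,v\rangle$,

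$$\tfrac12\|wg'\|^2\le\langle g',v\rangle=\langle u-(g-g'),v\rangle\le\tfrac32\|wg'\|\big(\|wu\|+\|w(g-g')\|\big).$$

Here $K^{\#(r)/2}\|wu\|\le C$. Also, $g-g'$ is a signed sum of the functions $J_ag$ with $\emptyset\ne a\subset r$, and Jensen's inequality gives $K^{\#(r)/2}\|wJ_ag\|\le CG_{r\setminus a}$. This completes the induction.

Finally, $J_{s^c}g\in\mathcal G_s$. By (2) on the cell containing $z_s$ and Jensen's inequality, $|J_{s^c}g(z)|\le CG_s$. Hence every $\Pi_sg$ is bounded by $C$. □

**LEMMA 2.** *Let $T$ be the restriction of $1-P_n$ to $\mathcal G$. With high probability, the least squares fit is unique, $Q=(1-T)^{-1}P_n$, and for all $u$ and all $g\in\mathcal G$,*

$$\|P_nu\|_\infty\le C\max_i|u_i|,\qquad\|(1-T)^{-1}g\|_\infty\le C\|g\|_\infty,\qquad\|g_s\|_\infty\le C\|g\|_\infty,$$

*where $g_s$ is the component of $g$ in $\mathcal G_s^0$.*

**PROOF.** By Bernstein's inequality, with high probability every cell of $[0,1]^s$, $s\in\mathcal S$, receives at most $CnK^{-\#(s)}$ observations. Applying (2) to each $\Pi_sg$, we get $n^{-1}\sum_i|g(\mathbf X_i)|\le CE|g(\mathbf X)|$ for all $g\in\mathcal G$. The choice $g=k(x,\cdot)$ and Lemma 1 give the first bound.

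We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. It states that independent, centered, symmetric $D\times D$ matrices with $\|W_i\|\le b$ and $\|\sum EW_i^2\|\le v$ satisfy

$$\Pr\Big(\Big\|\sum W_i\Big\|\ge a\Big)\le2D\exp\{-a^2/(2v+2ab/3)\}.$$

In an orthonormal basis of $\mathcal G$, the operator $T$ is such a sum, with $D\le CK^d$ and $b,v\le CK^d/n$. So its $L_2(f)$ norm is at most $n^{-c}$ with high probability. This gives uniqueness. The formula for $Q$ follows from the normal equations $P_nQ=P_n$. By the first bound and (3),

$$\|T^jg\|_\infty\le\min(C^j,Cn^{1/2-cj})\|g\|_\infty.$$

Summing over $j$, with the first estimate for $j\le1/c$ and the second thereafter, proves the second bound.

For the third bound it suffices, by means of the $\Pi_r$, to consider $g\in\mathcal G_r$. The case $r=\emptyset$ is trivial. Otherwise let $Q^-$ be the least squares operator for the submodel of proper subsets of $r$. Then $g-Q^-g\in\mathcal G_r^0$ and $\|Q^-g\|_\infty\le C\|g\|_\infty$. Apply induction on $\#(r)$ to the terms $\Pi_aQ^-g$, $a\subsetneq r$. □

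Next we truncate the errors while keeping them orthogonal to $\mathcal G$. Put

$$\tau=n^{1/\gamma}\log n,\qquad \nu=\sqrt{K^d/n},$$

so that $\tau\nu\le n^{-c}$ and $n^{-1/2}\le n^{-c}\nu$ for large $n$. Let $e'=e\,1(|e|\le\tau)$ and $b(\mathbf X)=E(e-e'\mid\mathbf X)$, and define $\eta=e'+(Pb)(\mathbf X)$. Condition 3 and Lemma 1 give $\|Pb\|_\infty\le C\tau^{1-\gamma}\le Cn^{-1/2}$. Consequently,

$$E[\eta g(\mathbf X)]=0\ \ (g\in\mathcal G),\qquad|\eta|\le2\tau,\qquad E(\eta^2\mid\mathbf X)=E(e^2\mid\mathbf X)+o(1)\tag{5}$$

uniformly, and $\max_i|e_i-\eta_i|\le Cn^{-1/2}$ with high probability. Put

$$Z_s=n^{-1}\sum_ik_s(\cdot,\mathbf X_i)\eta_i\quad\text{for }s\in\mathcal S_d,\qquad Z_s=0\quad\text{otherwise}.$$

Note that $EZ_s^2(x)\le C\nu^2$.

**LEMMA 3.** *For $s\in\mathcal S$, we have $\|Z_s\|_\infty=O_P(\nu\sqrt{\log n})$ and*

$$\|\hat\mu_s-\mu_s^*-Z_s\|_\infty=O_P(K^{-p}+n^{-c}\nu).$$

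**PROOF.** Call a function *negligible* if its supremum norm has the order in the last display.

There is a set of at most $CK^M$ points on which $\max|g|\ge c\|g\|_\infty$ for every $g\in\mathcal G$. Let $W_i$ be independent copies of a random element $W$ of $\mathcal G$ with $\sup_xEW^2(x)\le V$ and $\|W\|_\infty\le B$. Bernstein's inequality on that set gives, for any $I\subset\{1,\dots,n\}$,

$$E\Big\|n^{-1}\sum_{i\in I}(W_i-EW)\Big\|_\infty\le C\Big(\sqrt{\frac{V\log n}n}+\frac{B\log n}n\Big).\tag{6}$$

When $B\le CK^d\tau$, the right side is $O(\nu\sqrt{\log n})$ if $V\le CK^d$, and it is $O(n^{-c}\nu)$ if $V\le CK^{d-1}$. In particular, the bound on $Z_s$ holds.

*Step 1.* For any two submodels, marked by primes, we claim that

$$(P_n'-P')P_n''\eta\quad\text{is negligible}.\tag{7}$$

This function equals $n^{-2}\sum_{i,j}H_{ij}$, where

$$H_{ij}(x)=\big\{k'(x,\mathbf X_i)k''(\mathbf X_i,\mathbf X_j)-\langle k'(x,\cdot),k''(\cdot,\mathbf X_j)\rangle\big\}\eta_j.$$

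By Lemmas 1 and 2, the terms with $i=j$ contribute $O_P(\tau\nu^2)$. For the other terms we use the usual decoupling identity: $\sum_{i\ne j}H_{ij}$ is four times the average, over all subsets $I$, of $\sum_{i\in I,j\notin I}H_{ij}$.

Fix $I$, condition on the observations outside $I$, and put $g=n^{-1}\sum_{j\notin I}k''(\cdot,\mathbf X_j)\eta_j$. Applying (6) to $W=k'(\cdot,\mathbf X)g(\mathbf X)$, and then to $g$, we obtain

$$E\Big\|n^{-2}\sum_{i\in I,j\notin I}H_{ij}\Big\|_\infty\le C\nu\sqrt{\log n}\ E\|g\|_\infty\le C\nu^2\log n.$$

This proves (7).

*Step 2.* Since $T=P-P_n$ on $\mathcal G$, Lemma 2 and (7) show that $Q\eta-P_n\eta=(1-T)^{-1}TP_n\eta$ is negligible.

Put $D=k-\sum_{s\in\mathcal S_d}k_s$. For $g\in\mathcal G$,

$$\langle D(x,\cdot),g\rangle=\sum_{\#(r)<d}\Pi_rg(x)-\sum_{s\in\mathcal S_d}\sum_{r\ne s}P_s\Pi_rg(x),$$

where $r$ ranges over $\mathcal S$. Integrate (4) over the coordinates in $s\setminus r$ and apply the Schwarz inequality. This gives $|P_s\Pi_rg(x)|\le CK^{\#(r\cap s)/2}\|g\|$, and $\#(r\cap s)\le d-1$ when $r\neq s$. The first sum is bounded by (2). Since $D(x,\cdot)\in\mathcal G$, it follows that $\|D(x,\cdot)\|^2\le CK^{d-1}$. By (5) and (6), $P_n\eta-\sum_sZ_s$ is negligible.

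*Step 3.* There are $g_s^*\in\mathcal G_s$ with $\|g_s^*-\mu_s^*\|_\infty\le CK^{-p}$ [Schumaker (1981), Theorem 12.8, as used in Stone's Lemma 13]. By Lemma 2 and Step 2, $\hat\mu-\sum_s(g_s^*+Z_s)$ is negligible.

For $s\ne\emptyset$, mark the submodel of proper subsets of $s$ by a minus sign. Since $P^-k_s(\cdot,y)=k^-(\cdot,y)$, for $s\in\mathcal S_d$ we have

$$P_n^-(g_s^*+Z_s)=P_n^-(g_s^*-\mu_s^*)+P_n^-\mu_s^*+(P_n^--P^-)Z_s+P_n^-\eta .$$

For other $s$, the last two terms are absent. The first term is negligible by Lemma 2, and the third by (7). The second and fourth are centered, by $\mu_s^*\in\mathcal H_s^0$ and (5), so they are negligible by (6) with $V\le CK^{d-1}$. Hence $Q^-(g_s^*+Z_s)$ is negligible.

Thus each $g_s^*+Z_s$ differs negligibly from a member of $\mathcal G_s^0$, and the sum of these members differs negligibly from $\hat\mu$. The third bound in Lemma 2 finishes the proof. □

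The next lemma describes which values the component errors can take at a common point. Let $n^c\le N\le K$ and fix $F$. Let $\mathcal E=\prod_l\mathcal E_l\subset\mathcal X$ be a finite grid. For $s\in\mathcal U_d$ and $x\in\mathcal E$, let $\phi_{s,x}$ be a nonrandom function that depends on $x$ only through $x_s$ and satisfies

$$|\phi_{s,x}(y)|\le CN^{d/2}\exp(-cN|x_s-y_s|),\quad E[\phi_{s,x}(\mathbf X)\eta]=0,\quad E[\phi_{s,x}^2(\mathbf X)\eta^2]\le1.\tag{8}$$

Put $\xi_s(x)=n^{-1/2}\sum_i\phi_{s,x}(\mathbf X_i)\eta_i$.

Call $\mathcal E$ *sparse* if $\mathcal E_l$ is a single point for $l\notin F$ and, for $l\in F$, consists of $\lfloor N/\log^3N\rfloor$ points at distance at least $N^{-1}\log^2N$ from each other and from $\{0,1\}$. A sparse grid can be placed within $o(1)$ of any point of $\mathcal X$.

**LEMMA 4.** *Let $0<\varepsilon<1$.*

(a) *Suppose $\#(\mathcal E_l)\le N^{1(l\in F)+o(1)}$ for all $l$. With high probability, for every $x\in\mathcal E$ there is a $t\in\mathcal T_F$ such that*

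$$|\xi_s(x)|\le(\sqrt{t_s}+\varepsilon)\sqrt{2\log N},\qquad s\in\mathcal U_d.$$

(b) *Suppose $\mathcal E$ is sparse and the variances in (8) equal one. Fix $t\in\mathcal T_F$. Attach independent fair signs $\omega_s(x_s)$ to the pairs $(s,x_s)$, independently of the $\xi$'s. With high probability, there is an $x\in\mathcal E$ such that*

$$\omega_s(x_s)=1\quad\text{and}\quad\xi_s(x)\ge(1-\varepsilon)\sqrt{2t_s\log N}\qquad\text{whenever }t_s>0.$$

**PROOF.** If $r\ne s$, then (8) bounds the absolute covariance of $\xi_s(x)$ and $\xi_r(x')$ by $CN^{d-\#(r\cup s)}\le C/N$. If $r=s$, it gives the bound $C\exp(-cN|x_s-x_s'|)$, which is also $O(1/N)$ when the grid is sparse and $x_s\ne x_s'$.

Take boundedly many of these variables, say $\xi_j$, whose mutual covariances are $O(1/N)$, and take numbers $|\theta_j|\le C\sqrt{\log N}$. The sum $\sum\theta_j\xi_j$ has variance $O(\log N)$. It consists of $n$ independent centered terms, each bounded by $C\tau\nu\sqrt{\log N}\le n^{-c}$. A Taylor expansion therefore gives, uniformly,

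$$\log E\exp\Big(\sum_j\theta_j\xi_j\Big)=\frac12\sum_j\theta_j^2\operatorname{var}(\xi_j)+o(1).\tag{9}$$

(a) Fix $A$, a unit vector $(u_s)_{s\subset A}$ and $\varepsilon'>0$. By (9) and Markov's inequality,

$$\Pr\Big(\sum_{s\subset A}u_s\xi_s(x)>\sqrt{2\{\#(A\cap F)+\varepsilon'\}\log N}\Big)\le CN^{-\#(A\cap F)-\varepsilon'}.$$

The event depends on $x$ only through $x_A$, which takes at most $N^{\#(A\cap F)+o(1)}$ values. Choose $\varepsilon'$ small and let $u$ range over a sufficiently fine finite net of the sphere. With high probability,

$$\sum_{s\subset A}\xi_s^2(x)\le2\{\#(A\cap F)+\varepsilon^2\}\log N\qquad\text{for all }A\text{ and }x.$$

The vector $t_s=(\xi_s^2(x)/(2\log N)-\varepsilon^2)_+$ then has the required properties.

(b) Consider only those $s$ with $t_s>0$. Put $\theta_s=(1-\varepsilon/2)\sqrt{2t_s\log N}$ and $\Delta=(\log N)^{1/4}$, and define

$$W_x=\prod_s\{1+\omega_s(x_s)\}\exp\{\theta_s\xi_s(x)-\theta_s^2/2\}\,1(|\xi_s(x)-\theta_s|\le\Delta).$$

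Without the indicators, the mean is $1+o(1)$ by (9). Use the bound $1(\pm(\xi_s-\theta_s)>\Delta)\le\exp\{\pm(\xi_s-\theta_s)-\Delta\}$, and apply (9) with $\theta_s\pm1$. This shows that the indicators change the mean by $O(\exp(-\Delta))$. Thus $EW_x=1+o(1)$.

Given $x$ and $x'$, let $A=\{l:x_l=x_l'\}$. For $s\subset A$, bound the corresponding factor of $W_{x'}$ by $2\exp(\theta_s^2/2+\theta_s\Delta)$. Drop the other indicators and apply (9) to the remaining variables, which are distinct. We get

$$E(W_xW_{x'})\le(1+o(1))\prod_{s\subset A}2\exp(\theta_s^2/2+\theta_s\Delta).$$

If $A\cap F=\emptyset$, the product is empty because $t\in\mathcal T_F$. Otherwise it is at most $N^{(1-\varepsilon/2)^2\#(A\cap F)+o(1)}$, while the proportion of pairs with this $A$ is at most $N^{-\#(A\cap F)+o(1)}$.

The average of $W_x$ over $\mathcal E$ thus has mean $1+o(1)$ and variance $o(1)$. With high probability some $W_x$ is positive, and this $x$ has the required properties. □

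**PROOF OF THEOREM 1.** By Lemma 3, it suffices to show that

$$\Big\|\sum_{s\in\mathcal U_d}Z_s\Big\|_\infty=(\Gamma_{\mathcal U}+o_P(1))\,\nu\sqrt{2\log K}.$$

Let $k_s^0$ be the projection kernel of $\mathcal G_s$ for Lebesgue measure. It satisfies (4), and $k_s^0(x,x)=K^d\prod_{l\in s}\kappa(Kx_l;[0,K])$. The reproducing properties of the two kernels, (4), and the continuity of $f_s$ give

$$f_s(x_s)k_s(x,x)-k_s^0(x,x)=\int k_s(x,y)k_s^0(x,y)\{f_s(x_s)-f_s(y_s)\}\,dy_s=o(K^d).$$

Similarly, (4) and (5) give $E[k_s^2(x,\mathbf X)\eta^2]=v_s(x_s)f_s(x_s)k_s(x,x)+o(K^d)$. Therefore, uniformly in $x$,

$$\operatorname{var}Z_s(x)=\nu^2\Big\{v_s(x_s)\prod_{l\in s}\kappa(Kx_l;[0,K])+o(1)\Big\}.\tag{10}$$

The factors $\kappa$ are bounded above by (2). They are bounded away from zero because, at each point, some B-spline is at least $1/(m+1)$. Hence the standardized $Z_s(x)$ satisfy (8) with $N=K$.

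For the upper bound, fix $\varepsilon>0$. There is an $R$ such that, for large $K$, we have $\kappa(u;[0,K])\le\kappa_0+\varepsilon$ on $[R,K-R]$ and $\kappa(u;[0,K])\le\kappa_1+\varepsilon$ everywhere. Put

$$F(x)=\{l:R/N\le x_l\le1-R/N\}.$$

The set $\{x:F(x)=F\}$ lies within $O(1/N)$ of $\mathcal X_F$. It contains a grid as in Lemma 4(a) such that each of its points is within $C/(N\log n)$ of a grid point in the same cell. By (2) and Lemma 3, passing to the grid changes $Z_s$ by $o_P(\nu)$. Apply Lemma 4(a) and (10) for each $F$, and let $\varepsilon\to0$.

For the lower bound, let $(F,x^0,t)$ attain $\Gamma_{\mathcal U}$. There is a $u_K\in(0,1)$ such that, for all integers $0\le j<K$,

$$\kappa(j+u_K;[0,K])\ge\kappa(u_K;[-K,K])\ge\kappa_0-\varepsilon.$$

There is also, within a bounded distance of either endpoint of $[0,K]$, a point at which $\kappa\ge\kappa_1-\varepsilon$. If $\kappa_1\le\kappa_0$, this follows from the last display. Otherwise take $2\varepsilon<\kappa_1-\kappa_0$. Every point at which $\kappa\ge\kappa_1-\varepsilon$ is then within $R$ of an endpoint, and reflection exchanges the endpoints.

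Form a sparse grid within $o(1)$ of $x^0$, using points $(j+u_K)/K$ for $l\in F$ and these boundary points, divided by $K$, for $l\notin F$. Apply Lemma 4(b), ignoring the signs, and use (10). Letting $\varepsilon\to0$ completes the proof. □

For the minimax results, let $O=[0,\infty)^j\times\mathbb R^{d-j}$ and $O_R=O\cap[-R,R]^d$. Let $\mathcal W(O)$ be the set of pairs $(w,b)$ with the following properties. The function $w$ is smooth and has compact support in the interior of some $O_R$, the number $b$ is nonnegative, and

$$\Big|\psi(0)-\int w\psi\Big|\le b[\psi]\qquad\text{for every }\psi\text{ on }O_R\text{ with }[\psi]<\infty.$$

The set $\mathcal W(O)$ is convex.

**LEMMA 5.** *Let $L>0$, $\lambda\ge0$ and $\Omega=a_jL^{1-2\rho}\lambda^{2\rho}$.*

(a) $\inf\{Lb+\lambda\|w\|_2:(w,b)\in\mathcal W(O)\}\le\Omega$.

(b) *If $\lambda>0$ and $0<\varepsilon<1$, there is a compactly supported $\psi$ on $O$ with $[\psi]<L$, $\|\psi\|_2<\lambda$ and $\psi(0)>(1-\varepsilon)\Omega$, whose integral in any one coordinate vanishes identically.*

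**PROOF.** By monotonicity in $\lambda$, we may assume that $\lambda>0$. On a unit cube, Taylor's formula and equivalence of norms on polynomials bound the derivatives of $\psi$ of orders $0,\dots,m$ by $C([\psi]+\|\psi\|_2)$. In particular, $0<a_j<\infty$. Rescaling shows that $\Omega$ is the supremum of $\psi(0)$ subject to $[\psi]\le L$ and $\|\psi\|_2\le\lambda$.

(a) Let $\Omega_R$ be the same supremum for functions on $O_R$. The derivative bounds and the Arzelà–Ascoli theorem show that $\Omega_R\downarrow\Omega$.

On pairs $(\psi_1,\psi_2)$, consider the seminorm $\max([\psi_1]/L,\|\psi_2\|_2/\lambda)$. The functional $(\psi,\psi)\mapsto\psi(0)$ has norm $\Omega_R$ on the diagonal. Extend it by the Hahn–Banach theorem, and represent its second part by $w\in L_2(O_R)$. Then $|\psi(0)-\int w\psi|\le b[\psi]$ for some $b$ with $Lb+\lambda\|w\|_2\le\Omega_R$.

Approximate $w$ in $L_2$ by a smooth $w'$ that is supported in the interior of $O_R$ and has the same moments through order $m$. Taylor's formula gives $|\int(w-w')\psi|\le C_R\|w-w'\|_2[\psi]$, and (a) follows.

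(b) Start with a $\psi$ that satisfies the three strict inequalities. Multiply it by $\chi(u/R)$, where $\chi$ is smooth, compactly supported and $[0,1]$-valued, with $\chi(0)=1$. By the derivative bounds, the seminorm increases by at most $O(R^{-\beta})$. So we may assume that $\psi$ has compact support.

Now let $\zeta$ be a smooth density supported in $(1,2)$. For each coordinate $l$ in turn, replace $\psi$ by

$$\psi(u)-R^{-1}\zeta(u_l/R)\int\psi\,du_l.$$

This annuls the integral in $u_l$, preserves the vanishing of the earlier integrals, and leaves $\psi(0)$ unchanged. The correction has seminorm $O(R^{-1})$ and $L_2$ norm $O(R^{-1/2})$, so the strict inequalities persist for large $R$. □

From now on $K\asymp n^{1/(2p+d)}$, and we put

$$N=\Big(\frac n{\log n}\Big)^{1/(2p+d)},\qquad\lambda(t,y)=\Big(\frac{2\sigma^2t}{(2p+d)y}\Big)^{1/2}.$$

Thus $N^{-p}=(n^{-1}\log n)^\rho$, $\;N\le K$ for large $n$, and $K^{-p}+\nu=o(N^{-p})$.

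**PROOF OF THEOREM 2.** We first construct the estimate. Given $F$, let $O_{s,F}=\{u\in\mathbb R^s:u_l\ge0\text{ for }l\in s\setminus F\}$. Consider tuples $\mathbf w=(w_s,b_s)_{s\in\mathcal U_d}$ with $(w_s,b_s)\in\mathcal W(O_{s,F})$. For $y\in[M_1^{-1},M_2]^{\mathcal U_d}$, put

$$\Psi_F(\mathbf w,y)=\max_{t\in\mathcal T_F}\sum_s\{L_sb_s+\lambda(t_s,y_s)\|w_s\|_2\},$$

$$\Phi_F(y)=\max_{t\in\mathcal T_F}\sum_sa_{\#(s\setminus F)}L_s^{1-2\rho}\lambda(t_s,y_s)^{2\rho}.$$

The first sum is convex in $\mathbf w$, and it is continuous and concave in $t$ on a compact convex set. Under these conditions, the minimax theorem of Fan (1953) allows $\inf_{\mathbf w}$ and $\max_t$ to be interchanged. Lemma 5(a) then gives $\inf_{\mathbf w}\Psi_F(\mathbf w,y)\le\Phi_F(y)$.

By continuity and compactness in $y$, there is for each $F$ a finite list of tuples over which

$$\min_{\mathbf w}\Psi_F(\mathbf w,y)\le\Phi_F(y)+\varepsilon/3\qquad\text{for all }y.$$

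Choose one $R$ that serves for all listed tuples, and define $F(x)$ as in the proof of Theorem 1, with the present $N$ and $R$. Let $\hat f_s$ be the histogram on the cells of $[0,1]^s$, truncated to $[M_1^{-1},M_2]$. By Bernstein's inequality and continuity, $\|\hat f_s-f_s\|_\infty=o_P(1)$.

At the point $x$, choose the listed tuple that minimizes $\Psi_{F(x)}(\mathbf w,(\hat f_s(x_s))_s)$. Let $u^\pm$ be $u$ with its sign reversed in the coordinates for which $x_l>1-R/N$. Define

$$\tilde\mu(x)=\sum_{s\in\mathcal U\setminus\mathcal U_d}\hat\mu_s(x)+\sum_{s\in\mathcal U_d}\int w_s(u)\,\hat\mu_s(x_s+u^\pm/N)\,du.\tag{11}$$

For large $n$, all the arguments lie in the cube.

To bound the error, fix one of the finitely many choices of $F$, sign pattern and tuple, and consider the points $x$ with that $F$ and sign pattern. By Lemma 3, we may replace each $\hat\mu_s$ by $\mu_s^*+Z_s$ at a uniform cost of $o_P(N^{-p})$. Averaging changes $\mu_s^*(x)$ by at most $L_sb_sN^{-p}$.

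Put $w_{s,x}(z)=N^dw_s(N(z-x_s)^\pm)$. The average of $Z_s$ is

$$\bar Z_s(x)=n^{-1}\sum_i\bar\phi_{s,x}(\mathbf X_i)\eta_i,\qquad\bar\phi_{s,x}=\int w_{s,x}(z)k_s(z,\cdot)\,dz=P_s(w_{s,x}/f_s).$$

Since $P_s$ is a contraction, (5) gives, uniformly,

$$2\log N\ \operatorname{var}\bar Z_s(x)\le(1+o(1))\frac{2\sigma^2\log N}{n}\int\frac{w_{s,x}^2}{f_s}=(1+o(1))N^{-2p}\lambda(1,f_s(x_s))^2\|w_s\|_2^2.$$

Also $|\bar\phi_{s,x}(y)|\le CN^d\exp(-cN|x_s-y_s|)$, by (4) and $N\le K$. So (8) holds after normalization by this variance bound.

The function $\bar Z_s$ has Lipschitz constant at most $CN\|Z_s\|_\infty$. Passing to a grid of mesh $1/(N\log n)$ therefore costs $o_P(N^{-p})$. By Lemma 4(a), with high probability the error at every $x$ under consideration is at most

$$N^{-p}\{\Psi_F(\mathbf w,(f_s(x_s))_s)+\varepsilon/3\}.$$

This holds simultaneously for all the finitely many choices, and hence for the tuple selected in (11). For that tuple, the consistency of $\hat f_s$ gives $\Psi_F\le\Phi_F((f_s(x_s))_s)+\varepsilon/3+o_P(1)$. Finally, $\Phi_F((f_s(x_s))_s)\le\Lambda_{\mathcal U}+o(1)$, because $x$ is within $O(1/N)$ of $\mathcal X_F$. All these bounds are uniform over $\mathcal P(f)$. □

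**PROOF OF THEOREM 3.** We may assume that $\Lambda_{\mathcal U}>0$. Let $(F,x^0,t)$ attain it. After reflecting coordinates, we may take $x_l^0=0$ for $l\notin F$. Put

$$\mathcal V=\{s:t_s>0\},\qquad y_s=f_s(x_s^0),\qquad\lambda_s=\lambda(t_s,y_s).$$

For $s\in\mathcal V$, choose $\psi_s$ on $O_{s,F}$ by Lemma 5(b), with $[\psi_s]<L_s$ and $0<\|\psi_s\|_2<\lambda_s$, so that

$$H:=\sum_{s\in\mathcal V}\psi_s(0)>\Lambda_{\mathcal U}-\varepsilon.$$

Take a sparse grid $\mathcal E$ within $o(1)$ of $x^0$, with $\mathcal E_l=\{0\}$ for $l\notin F$. For $x\in\mathcal E$ and signs $\omega_s(x_s)$, define

$$h_{s,x}(z)=N^{-p}\psi_s(N(z_s-x_s))\frac{f_s(x_s)}{f_s(z_s)},\qquad\mu_s^\omega=\sum_{x_s}\omega_s(x_s)h_{s,x},\qquad\mu^\omega=\sum_{s\in\mathcal V}\mu_s^\omega.$$

Let $Y=\mu^\omega(\mathbf X)+e$, where $e$ is $N(0,\sigma^2)$ and independent of $\mathbf X$.

We check that this distribution belongs to $\mathcal P(f)$ for all $\omega$ when $n$ is large. The function $h_{s,x}f_s$ integrates to zero in each coordinate of $s$, so $\mu_s^\omega\in\mathcal H_s^0$. Thus the $\mu_s^\omega$ are the ANOVA components, and $\mu^*_{\mathcal U}=\mu^\omega$. Their supremum norms tend to zero.

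The seminorm of $\mu_s^\omega$ equals that of $u\mapsto N^p\mu_s^\omega(u/N)$. The derivatives of order $m$ of this function are uniformly bounded. Its Hölder quotients are therefore at most $L_s$ for pairs farther apart than some constant. A closer pair meets at most one bump. Since $[f_s]<\infty$, the multiplier $f_s(x_s)/f_s(x_s+u/N)$ tends to one in the Hölder norm of order $p$ on bounded sets, uniformly in $x$. The quotients for close pairs are thus at most $[\psi_s]+o(1)<L_s$. Hence Conditions 3 and 4 hold.

Now let the signs be independent and fair. Given the data, draw $\omega'$ from the posterior distribution, conditionally independently of $\omega$. We claim that

$$\Pr\big(\|\mu^\omega-\mu^{\omega'}\|_\infty\ge2HN^{-p}\big)\to1.\tag{12}$$

Since $nN^{-d}\ge n^c$, Bernstein's inequality gives, uniformly in $s$ and $x$,

$$\sum_ih_{s,x}^2(\mathbf X_i)=\{y_s\|\psi_s\|_2^2+o_P(1)\}\log n.\tag{13}$$

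Distinct bumps with the same $s$ have disjoint supports. If $r\ne s$, choose $l\in r\setminus s$. The supports of all the bumps belonging to $r$ project onto a set of length at most $C/\log^3N$ in coordinate $l$. By Bernstein's inequality again, with high probability the support of each bump shares at most $CnN^{-d}/\log^3N$ observations with those of all the other bumps. On that event, uniformly,

$$\sum_i|h_{s,x}(\mathbf X_i)|\sum_{(r,x_r')\ne(s,x_s)}|h_{r,x'}(\mathbf X_i)|\le\frac{C\log n}{\log^3N}=o(1).\tag{14}$$

Here $\eta=e\,1(|e|\le\tau)$, and $\eta_i=e_i$ for all $i$ with high probability. Apply Lemma 4(b), with $\mathcal V$ in place of $\mathcal U_d$, to the functions $-h_{s,x}$ normalized to have unit variance. For fixed $\varepsilon'>0$, with high probability there is an $x\in\mathcal E$ such that, for every $s\in\mathcal V$,

$$\omega_s(x_s)=1,\qquad\sum_ih_{s,x}(\mathbf X_i)e_i\le-(1-\varepsilon')\,y_s\|\psi_s\|_2\lambda_s\log n.\tag{15}$$

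Take the first such $x$ in a fixed ordering. It is a function of $\omega$ and the data, and it does not depend on $\omega'$.

Given the data and all the other signs of $\omega'$, the log odds of $\omega_s'(x_s)=1$ against $\omega_s'(x_s)=-1$ are

$$\frac2{\sigma^2}\sum_ih_{s,x}(\mathbf X_i)\Big\{Y_i-\sum_{(r,x_r')\ne(s,x_s)}\omega_r'(x_r')h_{r,x'}(\mathbf X_i)\Big\}.$$

By (13)–(15), whatever the other signs may be, this is at most

$$\frac{2y_s\|\psi_s\|_2}{\sigma^2}\big\{\|\psi_s\|_2-(1-\varepsilon')\lambda_s+o_P(1)\big\}\log n.$$

For small $\varepsilon'$, this bound tends to $-\infty$ in probability. Hence, with high probability, $\omega_s'(x_s)=-1$ for all $s\in\mathcal V$. Then $\mu^\omega(x)=HN^{-p}=-\mu^{\omega'}(x)$, which proves (12).

Finally, let $\tilde\mu$ be any estimate, and let $\pi$ be the posterior probability that $\|\tilde\mu-\mu^\omega\|_\infty<HN^{-p}$. This inequality holds for both $\omega$ and $\omega'$ with probability $E\pi^2$. By the triangle inequality,

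$$(E\pi)^2\le E\pi^2\le\Pr\big(\|\mu^\omega-\mu^{\omega'}\|_\infty<2HN^{-p}\big).$$

The right side does not depend on $\tilde\mu$, and it tends to zero by (12). Since the prior is supported on $\mathcal P(f)$ and $H>\Lambda_{\mathcal U}-\varepsilon$, the theorem follows. □
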